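# A Lorentz-invariant form factor and a decimation duality for the Calogero-Sutherland model at couplings p/q and q/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We mark every $q$-th particle of the Calogero-Sutherland model at coupling $\lambda=p/q$, with $p,q$ coprime. In the thermodynamic limit, the ground-state dynamical density correlation of the marked particles is the known integral over $q$ particle and $p$ hole velocities, with the restriction on directions of motion lifted. The resulting measure is invariant under relativistic addition of velocities, the speed of sound taking the place of the speed of light. An imaginary boost connects the equal-time correlations at $p/q$ and $q/p$. We then prove that this connection is exact at finite size: every $q$-th of $qM$ particles at coupling $p/q$ has the same joint ground-state distribution as every $p$-th of $pM$ particles at coupling $q/p$. This extends the decimation theorems of Mehta and Dyson and of Forrester to all rational couplings. There are Gaussian, Laguerre and Jacobi versions, and for $M\ge3$ there is no other such coincidence among circular ensembles, apart from those obtained by further decimation.

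## I. INTRODUCTION

The dynamical density correlation of the Calogero-Sutherland model [1] (CSM) was found by Simons, Lee and Altshuler [2] at $\lambda=1/2$ and $2$, and by Ha [3] and Lesage, Pasquier and Serban [4] at all rational couplings. In their calculation of the single-particle Green's functions, Zirnbauer and Haldane [5] (ZH) isolated a factor $F^{(0)}$ that is common to all form factors. They noticed that it is unchanged when particles and holes are interchanged and $\lambda$ is replaced by $1/\lambda$. In their approach the couplings $1/2$ and $2$ are two real sections of a single complex supermanifold.

This duality is an identity between integrands. It does not respect the domains of integration, since particles move faster than sound and holes slower. Its known consequence for the structure factor is a relation between power series [6]. We ask here whether there is an observable for which the duality is an exact equality.

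The clue is that $F^{(0)}$ has a continuous symmetry, of which the duality is the analytic continuation. For a neutral set of excitations, the measure it defines is invariant under Lorentz boosts of the velocities. The density operator breaks this symmetry unless $\lambda$ is an integer, because the particles it creates all move in one direction. We show that the symmetry is restored if only every $q$-th particle of the gas is counted. A boost through an imaginary angle then equates the pair correlations of two thinned gases, at couplings $p/q$ and $q/p$. By a separate argument we prove that their full joint distributions agree, for any number of marked particles.

The last statement is known when $p$ or $q$ equals one. Mehta and Dyson [7] showed that alternate levels of the circular orthogonal ensemble form the symplectic ensemble, and Forrester [8] related $\lambda=1/q$ to $\lambda=q$ for every integer $q$, on the circle and for the classical weights. At other couplings, Forrester and Witte [9] found a duality between asymptotic expansions of gap probabilities. We know of no earlier exact identity with $p,q>1$, where both gases must be thinned. The Coulomb-gas character of CSM form factors was pointed out in [10, 11]. Our use of an imaginary boost is modelled on the theorem of Bisognano and Wichmann [12], whose counterpart for free nonrelativistic fermions ($\lambda=1$) is due to Eisler [13].

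Sect. II recalls the model and exhibits the symmetry of $F^{(0)}$. Marked particles are defined in Sect. III, and the results are stated in Sect. IV. Sect. V treats the form factor and Sect. VI the decimation identity. Two appendices contain a product manipulation and the estimates.

## II. THE MODEL AND ITS PHASE-SPACE FACTOR

With $\hbar=m=1$, the Hamiltonian of $N$ impenetrable particles on a ring of length $L$ is

$$H=-\frac12\sum_i\frac{\partial^2}{\partial x_i^2}+\frac{\pi^2}{L^2}\sum_{i<j}\frac{\lambda(\lambda-1)}{\sin^2[\pi(x_i-x_j)/L]}.\tag{1}$$

Put $\theta_j=2\pi x_j/L$ and $z_j=e^{i\theta_j}$. The ground state is $\Psi_0\propto\prod_{i<j}|z_i-z_j|^\lambda$, so $\Psi_0^2$ is the circular ensemble with $\beta=2\lambda$. We take $\lambda=p/q$ with coprime positive integers $p,q$.

The speed of sound is $v_s=\pi\lambda N/L$. Particle excitations have $|v|>v_s$ and holes have $|\bar v|<v_s$. For $q$ particles and $p$ holes, the factor of ZH is

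$$|F^{(0)}|^2=\frac{\prod_{i<j}|v_i-v_j|^{2\lambda}\prod_{i<j}|\bar v_i-\bar v_j|^{2/\lambda}}{\prod_i(v_i^2-v_s^2)^{1-\lambda}\prod_j(v_s^2-\bar v_j^2)^{1-1/\lambda}\prod_{i,j}(v_i-\bar v_j)^2},\tag{2}$$

and momentum and energy are

$$P=\sum_i v_i-\frac1\lambda\sum_j\bar v_j,\qquad E=\frac12\sum_i v_i^2-\frac1{2\lambda}\sum_j\bar v_j^2.\tag{3}$$

A bar labels holes, and a star will denote complex conjugation.

Introduce the positive variables

$$\zeta_i=\frac{v_i-v_s}{v_i+v_s},\qquad \bar\zeta_j=\frac{v_s-\bar v_j}{v_s+\bar v_j}.\tag{4}$$

In $|F^{(0)}|^2dV\,d\bar V$, where $dV\,d\bar V=\prod dv_i\prod d\bar v_j$, the factor $|1-\zeta_i|$ appears with exponent $-2\lambda(q-1)+2p-2(\lambda-1)-2=0$. The factors $1+\bar\zeta_j$ cancel in the same way, leaving

$$|F^{(0)}|^2dV\,d\bar V=\frac{\prod_{i<j}|\zeta_i-\zeta_j|^{2\lambda}\prod_{i<j}|\bar\zeta_i-\bar\zeta_j|^{2/\lambda}}{\prod_{i,j}(\zeta_i+\bar\zeta_j)^2}\prod_i\zeta_i^{\lambda-1}d\zeta_i\prod_j\bar\zeta_j^{1/\lambda-1}d\bar\zeta_j.\tag{5}$$

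This measure is homogeneous of degree $\lambda q^2+p^2/\lambda-2pq=0$. The boost

$$v\mapsto\frac{v+u}{1+uv/v_s^2},\qquad |u|<v_s,$$

multiplies all the variables (4) by $e^\eta=(v_s-u)/(v_s+u)$, and therefore preserves (5). At $\eta=i\pi$ it becomes $v\mapsto v_s^2/v$, which interchanges the ranges of particle and hole velocities.

Right-moving particles have $\zeta<1$ and left-moving ones $\zeta>1$. The density operator creates $q$ particles that are all of one kind [3, 5]. For $q>1$ this domain is not boost invariant.

## III. MARKED PARTICLES

Let $N=qM$. A configuration is an increasing sequence $(\theta_j)_{j\in\mathbb Z}$ with $\theta_{j+N}=\theta_j+2\pi$, taken modulo the relabelling $T:\theta_j\mapsto\theta_{j+1}$. A *marked* configuration is such a sequence modulo $T^q$, and the marked particles are those with $j\in q\mathbb Z$. Since particles cannot pass one another, $H$ acts on functions of marked configurations. In the state $\Psi_0$ the $q$ possible markings are equally likely.

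The Hilbert space splits into sectors $T=e^{2\pi i\alpha}$, with $\alpha=0,1/q,\dots,(q-1)/q$. Each sector is the CSM with a twisted boundary condition. It has the complete orthogonal set of eigenstates

$$|\kappa\rangle\propto J_\mu(z)\,e^{i\alpha(\theta_1+\dots+\theta_N)}\Psi_0,\qquad \kappa_j=\mu_j+\alpha.\tag{6}$$

Here $\mu_1\ge\dots\ge\mu_N$ are integers and $J_\mu$ is the monic Jack (Laurent) polynomial. The quasimomenta are $2\pi\ell_j/L$, where

$$\ell_j=\kappa_j+\lambda\left(\tfrac{N+1}2-j\right).$$

Their sum is the total momentum, and half the sum of their squares is the energy.

We write $\varrho(x)=\sum_{j\in q\mathbb Z}\delta(x-x_j)$ for the marked density, $\varrho_0=M/L$ for its mean, and $\varrho(f,t)$ for $\int f(x)\varrho(x)dx$ evolved to time $t$. A *test function* $f$ is a real function of bounded variation with compact support. Note that $v_s=\pi p\varrho_0$.

The *dual gas* consists of $pM$ particles at coupling $q/p$ on the same ring, with every $p$-th one marked.

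## IV. STATEMENT OF RESULT

Let $d\nu=C|F^{(0)}|^2dV\,d\bar V$ on the whole domain $|v_i|>v_s$, $|\bar v_j|<v_s$. The constant $C$ is fixed by

$$\nu\Big\{1<\sum_i\zeta_i+\sum_j\bar\zeta_j<e\Big\}=\frac1{4\pi^2pq}.\tag{7}$$

To a test function we assign $\Psi_f=iP\int f(x)e^{iPx}dx$, regarded as a function of the velocities through (3).

**Theorem 1.** *For test functions $f_1,f_2$ and real $t$, in the limit $M\to\infty$ at fixed $\varrho_0$, the connected ground-state correlation of the marked particles satisfies*

$$\langle\varrho(f_1,t)\,\varrho(f_2,0)\rangle_c\longrightarrow\int\Psi_{f_1}\Psi_{f_2}^*\,e^{-iEt}\,d\nu.\tag{8}$$

*The integral converges absolutely, and $\nu$ is invariant under boosts.*

Thus all $q+1$ ways of dividing the particles between the two directions occur, and they occur with the same constant.

Both (5) and (7) are unchanged when $p\leftrightarrow q$ and $\zeta\leftrightarrow\bar\zeta$. We may therefore describe the dual gas in the same space $L^2(\nu)$, reading the $\bar\zeta_j$ as its particles and the $\zeta_i$ as its holes. Let $P'$ and $\Psi'_f$ be its momentum and its vectors. Boosts act unitarily by $(U_\eta\Psi)(\zeta,\bar\zeta)=\Psi(e^\eta\zeta,e^\eta\bar\zeta)$.

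**Theorem 2.** *If the test function $f$ is supported in $[0,\infty)$, then $U_\eta\Psi_f$ extends to a continuous $L^2(\nu)$-valued function on $0\le\operatorname{Im}\eta\le\pi$, holomorphic in the interior, and*

$$U_{i\pi}\Psi_f=(\Psi'_f)^*.\tag{9}$$

*At $t=0$, the right-hand side of (8) is the same for the gas and its dual, for all test functions.*

The equal-time relation extends to all correlations and to finite size.

**Theorem 3.** *Let $p,q$ be coprime and $M\ge1$.*

*(a) The $M$ marked particles have the same joint distribution in the ground states of the gas and of its dual.*

*(b) Let $N=q(M+1)-1$, and let $x_1<\dots<x_N$ have density proportional to $\prod_iW_p(x_i)\prod_{i<j}(x_j-x_i)^{2p/q}$, where $W_p$ is one of*

$$e^{-px^2}\ \text{on }\mathbb R,\qquad x^{pc-2}e^{-px}\ \text{on }(0,\infty),\qquad x^{pc-2}(1-x)^{pc'-2}\ \text{on }(0,1),\tag{10}$$

*with $c,c'>1/\min(p,q)$. Then the distribution of $(x_q,x_{2q},\dots,x_{Mq})$ is unchanged when $p$ and $q$ are interchanged.*

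*(c) Let $M\ge3$, let $\lambda,\lambda'>0$ be real, and let $m,m'$ be positive integers. On the ring, every $m$-th of $mM$ particles at coupling $\lambda$ has the same ground-state distribution as every $m'$-th of $m'M$ particles at coupling $\lambda'$ if and only if $(\lambda,m)=(\lambda',m')$ or $\lambda=1/\lambda'=m'/m$.*

For example, every second level of the circular ensemble at $\beta=3$ is distributed as every third level at $\beta=4/3$.

Part (b) also has a consequence at the spectral edge. Let $\mathcal E_1^\beta<\mathcal E_2^\beta<\cdots$ be the eigenvalues of the stochastic Airy operator [14], so that $-\mathcal E_1^\beta$ has the Tracy-Widom law. Then

$$\big(q^{-2/3}\mathcal E_{kq}^{2p/q}\big)_{k\ge1}\ \overset{\text{law}}{=}\ \big(p^{-2/3}\mathcal E_{kp}^{2q/p}\big)_{k\ge1}.\tag{11}$$

## V. CALCULATION OF THE FORM FACTOR

### A. Reduction to Kadell's integral

Let $n(x)$ be the largest $j$ with $x_j<x$. The indicator of $j\in q\mathbb Z$ is $q^{-1}\sum_\alpha e^{-2\pi i\alpha j}$. Hence the component of $\varrho(x)$ in the sector $\alpha$ is the $x$-derivative of

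$$\frac{e^{-2\pi i\alpha n(x)}}{q(1-e^{2\pi i\alpha})}\quad(\alpha\ne0),\qquad \frac1q\Big(n(x)+\frac1{2\pi}\sum_{j=1}^N\theta_j\Big)\quad(\alpha=0).$$

The matrix element between the ground state and $\langle\kappa|$, for $\kappa\neq0$, depends on $x$ through $e^{-iPx}$. At $x=0$ we evaluate it on the fundamental domain $0<\theta_1<\dots<\theta_N<2\pi$ of $T$, where $n(0)=0$. Write $\langle\cdot\rangle$ for the $\Psi_0^2$-average on this domain, and $\|J\|^2=\langle|J|^2\rangle$. Then

$$|\langle\kappa|\varrho(x)|0\rangle|^2=P^2\nu_N(\kappa),\qquad \nu_N(\kappa)=\frac{|\langle J_\mu e^{i\alpha\sum\theta_j}\rangle|^2}{4q^2\sin^2(\pi\alpha)\,\|J_\mu\|^2}.\tag{12}$$

For $\alpha=0$ the right-hand side is to be read as its limit for $\alpha\to0$ at fixed $\mu$.

We need two known formulas. The first is the trigonometric form of Kadell's integral [15, 16]. For real $a,a'$ with $a+a'\ge0$,

$$\Big|\Big\langle J_\mu\prod_j(1-z_j)^a(1-z_j^*)^{a'}\Big\rangle\Big|=\frac{K\,J_\mu(1^N)}{\prod_j\big|\Gamma(1+a'+\lambda(j-1)-\mu_j)\,\Gamma(1+a+\lambda(N-j)+\mu_j)\big|},\tag{13}$$

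where $K>0$ depends only on $N$, $\lambda$ and $a+a'$. The second combines the evaluation and norm formulas [17, Sect. VI.10]:

$$\frac{J_\mu(1^N)^2}{\|J_\mu\|^2}=\prod_{i<j}\frac{w_\lambda(\ell_i-\ell_j)}{w_\lambda(\lambda(j-i))},\qquad w_\lambda(d)=\frac{\Gamma(d+\lambda)\Gamma(d+1)}{\Gamma(d)\Gamma(d+1-\lambda)}.\tag{14}$$

Take $a=-a'=\alpha$, so that $(1-z)^a(1-z^*)^{a'}=e^{i\alpha(\theta-\pi)}$. With $\Lambda=\lambda N/2$ and $A=\Lambda+1-\lambda/2$, we obtain

$$\nu_N(\kappa)=\frac{K_N}{\sin^2\pi\alpha}\;\frac{\prod_{i<j}w_\lambda(\ell_i-\ell_j)}{\prod_j\Gamma(A-\ell_j)^2\,\Gamma(A+\ell_j)^2},\tag{15}$$

where $K_N$ depends neither on $\mu$ nor on $\alpha$. Weights of this form were studied by Olshanski [18].

### B. Selection rule and equality of the constants

Assume $N>2q$. We have $A-\ell_j=1+\lambda(j-1)-\kappa_j$ and $A+\ell_j=1+\lambda(N-j)+\kappa_j$.

If $\alpha\ne0$, there is a unique $r$ with $0<r<q$ and $\alpha\equiv\lambda r \pmod 1$. Then $A-\ell_{r+1}$ and $A+\ell_{N-q+r}$ are integers, and (15) vanishes unless both are positive. This means

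$$\lambda r\ \ge\ \kappa_{r+1}\ \ge\dots\ge\ \kappa_{N-q+r}\ \ge\ \lambda r-p.\tag{16}$$

If $\alpha=0$ and $\kappa_1\ge1$, the zero of $\Gamma(A-\ell_1)^{-2}$ cancels the pole of $\sin^{-2}\pi\alpha$. No further zero is allowed, so (16) holds with $r=q$. If $\alpha=0$, $\kappa_1\le0$ and $\kappa\ne0$, then $\kappa_N\le-1$, and in the same way (16) holds with $r=0$.

Put $n=N-q$ and $\kappa_{r+k}=\lambda r-p+\tau_k$ for $1\le k\le n$. Then $\tau$ is a partition with at most $p$ columns, whose lengths we denote by $\tau'_1,\dots,\tau'_p$. The corresponding quasimomenta and the hole coordinates are

$$m_k=\ell_{r+k}=\tau_k-\tfrac p2+\lambda\big(\tfrac{n+1}2-k\big),\qquad \bar u_j=j-\tfrac{p+1}2+\lambda\big(\tfrac n2-\tau_j'\big).\tag{17}$$

Neither depends on $r$. Call the remaining $q$ quasimomenta $u_1>\dots>u_q$. The first $r$ are at least $\Lambda-p$, and the others are at most $p-\Lambda$.

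Apply the reflection formula to $\Gamma(A-u_i)$ for $i\le r$, and to $\Gamma(A+u_i)$ for $i>r$. This produces in (15) the factor

$$\frac{\prod_{k=1}^{r}\sin^2\pi\lambda k\;\prod_{k=r}^{q-1}\sin^2\pi\lambda k}{\pi^{2q}\sin^2\pi\alpha}=\pi^{-2q}\prod_{k=1}^{q-1}\sin^2\pi\lambda k .$$

For $r=0$ or $q$, the vanishing sine in the numerator is $\sin^2\pi\alpha$ before the limit is taken, and the same value results. The independence of this factor from $r$ is what makes the limiting measure boost invariant.

The other factors are rearranged in Appendix A. With $\chi_\lambda(d)=\Gamma(d+\lambda/2)/\Gamma(d+1-\lambda/2)$, the outcome is

$$\begin{aligned}\nu_N=K_N'\;&\frac{\prod_{i<j}w_\lambda(u_i-u_j)\prod_{i<j}w_{1/\lambda}\big((\bar u_j-\bar u_i)/\lambda\big)}{\prod_{i,j}\big[(u_i-\bar u_j)^2-\frac14(\lambda-1)^2\big]}\\&\times\prod_{i,\pm}\chi_\lambda(|u_i|\pm\Lambda)\prod_{j,\pm}\chi_{1/\lambda}\big((\Lambda\pm\bar u_j)/\lambda\big).\end{aligned}\tag{18}$$

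The constant $K'_N>0$ is the same for all $r=0,\dots,q$. Apparent singularities at the allowed values of $u_i$ are removable.

### C. Thermodynamic limit

Put $v_i=2\pi u_i/L$ and $\bar v_j=2\pi\bar u_j/L$, noting that $2\pi\Lambda/L=v_s$. By (17), $\sum m_k=-\lambda^{-1}\sum\bar u_j$, and $\sum m_k^2+\lambda^{-1}\sum\bar u_j^2$ does not change when a box is added to $\tau$. The momentum is therefore given exactly by (3), and the excitation energy is given by (3) up to a constant. This constant tends to zero, because for $\kappa=0$, described with $r=q$, all velocities tend to $v_s$.

For large $d$ we have $w_\lambda(d)\sim d^{2\lambda}$ and $\chi_\lambda(d)\sim d^{\lambda-1}$. For every $r$, the $u_i$ move in steps of $1$ and the $\bar u_j$ in steps of $\lambda$. The function (2) is homogeneous of degree $-p-q$ in all velocities, including $v_s$. On compact subsets of the open domain, sums against $\nu_N/K'_N$ are thus asymptotic to Riemann sums for a fixed multiple of $|F^{(0)}|^2dV\,d\bar V$, the multiple being independent of $r$. Appendix B shows that the rest of the domain contributes uniformly little, if the summand is bounded by a constant times $\min(1,|P|)$. The summand in (8) has this property.

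It remains to find the normalization. The $f$-sum rule

$$\sum_\kappa E\,\Big|\Big\langle\kappa\Big|\sum_{j=1}^N e^{iPx_j}\Big|0\Big\rangle\Big|^2=\frac{NP^2}2$$

says that the states with $r=q$ and a given momentum $P>0$ satisfy $\sum E\nu_N=N/(2q^2L^2)$. Hence

$$\sum_{r=q,\ P\le k}E\,\nu_N\longrightarrow\frac{v_sk}{4\pi^2pq}.\tag{19}$$

These states have $0\le E\le v_sP+P^2/2$, so the preceding convergence statement applies. It follows that $K'_N$ has a finite positive limit, and that $\nu_N$ converges to a multiple of (5). Let $\sigma$ be the mass which this multiple gives to the shell in (7).

In the variables (4),

$$P=2\pi\varrho_0\Big(p\sum_i\frac{\zeta_i}{1-\zeta_i}+q\sum_j\frac{\bar\zeta_j}{1+\bar\zeta_j}\Big).\tag{20}$$

If $r=q$ and $P\le k$ with $k$ small, all the variables are $O(k)$. Then $P$ and $E/v_s$ both equal $R\,(1+O(k))$, where $R$ is the linearization of (20). By scale invariance, $R$ has the distribution $\sigma\,dR/R$. The limit in (19) is therefore $\sigma v_sk(1+O(k))$, which gives (7). This proves Theorem 1.

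### D. The imaginary boost

Replace $(\zeta,\bar\zeta)$ in (20) by $(y\zeta,y\bar\zeta)$. Each term maps the upper half of the $y$-plane into itself. The dual momentum is obtained from (20) by $p\leftrightarrow q$, $\zeta\leftrightarrow\bar\zeta$, so that

$$P(-\zeta,-\bar\zeta)=-P'(\zeta,\bar\zeta).$$

Integration by parts gives $\Psi_f=-\int(e^{iPx}-1)\,df(x)$. For $f$ supported in $[0,\infty)$, this is bounded by a constant times $\min(1,|P|)$ when $\operatorname{Im}P\ge0$. By Appendix B, $U_\eta\Psi_f$ then has a majorant in $L^1(\nu)\cap L^2(\nu)$, locally uniformly in the closed strip. Dominated convergence yields the stated continuity and holomorphy, and $y=-1$ gives (9).

Next let $\Phi(x)=\int(e^{iPx}-1)d\nu$. It is real and even, because $\nu$ is symmetric under reversal of all velocities. For $x>0$, the function $\eta\mapsto\int U_\eta(e^{iPx}-1)d\nu$ is continuous on the strip, holomorphic inside, and constant on the real axis. It is therefore constant, and its value at $i\pi$ shows that $\Phi$ is the same for the dual gas. Finally,

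$$\int(e^{iPx}-1)(e^{-iPx'}-1)\,d\nu=\Phi(x-x')-\Phi(x)-\Phi(x'),$$

so $\Phi$ determines (8) at $t=0$. This proves Theorem 2.

## VI. FREE-FIELD PROOF OF THE DECIMATION IDENTITY

We show that the two distributions in Theorem 3(a) come from one Virasoro conformal block. This section is independent of Sect. V. The screened vertex operators, and the cancellation of $q$ screening charges at a $q$-th root of unity, are taken from the Coulomb-gas formalism [19–21].

### A. A more general identity

Put $b=\sqrt{p/q}$, $Q=b-1/b$ and $h(\gamma)=\gamma(\gamma-Q)$, so that $h(b)=1$. Choose $c_1,\dots,c_M>2/\min(p,q)$. At the angles $\phi_1<\dots<\phi_M<\phi_{M+1}=\phi_1+2\pi$, place fixed charges

$$\gamma_k=\tfrac12\sqrt{pq}\,c_k-1/b>0,\qquad k=1,\dots,M.\tag{21}$$

In each gap $(\phi_k,\phi_{k+1})$ place $q-1$ mobile charges of strength $b$. Denoting all charges by $e_i$ and their angles by $\theta_i$, define

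$$Z(\phi;s)=\int\prod_{i<j}|z_i-z_j|^{2e_ie_j}\,\exp\Big(is\sum_ie_i\theta_i\Big)\prod_{\rm mobile}d\theta_i .\tag{22}$$

Let $Z'$ be the same quantity with $p\leftrightarrow q$. We shall prove that, for any two configurations $\phi,\tilde\phi$ and any real $s$,

$$Z(\phi;s)\,Z'(\tilde\phi;s)=Z(\tilde\phi;s)\,Z'(\phi;s).\tag{23}$$

For $c_k=2/p+2/q$ all charges in $Z$ equal $b$, and all charges in $Z'$ equal $1/b$. At $s=0$, $Z$ and $Z'$ are then the unnormalized densities of the marked particles. Thus (23) contains Theorem 3(a).

Define $\delta_0,\dots,\delta_M$ by

$$\delta_k-\delta_{k-1}=\gamma_k+(q-1)b,\qquad \delta_0+\delta_M-Q=s.$$

Under $p\leftrightarrow q$, $b$ is inverted and $Q$ changes sign. The combinations

$$\gamma_k-\tfrac Q2=\tfrac12\big(\sqrt{pq}\,c_k-b-b^{-1}\big),\qquad \delta_k-\delta_{k-1}=\sqrt{pq}\,\big(1+\tfrac{c_k}2\big)-b-b^{-1}\tag{24}$$

are unchanged, and hence so is every $\delta_k-Q/2$. Since $h(\gamma)=(\gamma-Q/2)^2-Q^2/4$, *the numbers $Q^2$, $h(\gamma_k)$ and $h(\delta_k)$ are the same for the two gases.*

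### B. Screened vertex operators

Let $[a_m,a_n]=\frac m2\delta_{m+n,0}$. Let $\mathcal F_\delta$ be the Fock space generated by $a_{-1},a_{-2},\dots$ from a vacuum $|\delta\rangle$ on which $a_0=\delta$. The operators

$$L_m=\sum_k{:}a_ka_{m-k}{:}-Q(m+1)a_m$$

satisfy the Virasoro relations with central charge $1-6Q^2$, and $|\delta\rangle$ has weight $h(\delta)$. The vertex operator from $\mathcal F_\delta$ to $\mathcal F_{\delta+\gamma}$ is

$$V_\gamma(z)=z^{2\gamma\delta}\exp\Big(2\gamma\sum_{k>0}\frac{a_{-k}z^k}k\Big)\exp\Big(-2\gamma\sum_{k>0}\frac{a_kz^{-k}}k\Big).$$

It obeys [19, 20]

$$[L_m,V_\gamma(z)]=\big(z^{m+1}\partial_z+h(\gamma)(m+1)z^m\big)V_\gamma(z).\tag{25}$$

For $\gamma>0$ put

$$S_\gamma(z)=\int V_b(w_{q-1})\cdots V_b(w_1)V_\gamma(z)\,dw_1\cdots dw_{q-1},\tag{26}$$

where $w_j=ze^{i\vartheta_j}$ and $0<\vartheta_1<\dots<\vartheta_{q-1}<2\pi$. Each matrix element of the integrand is a Laurent polynomial, times powers of the variables, times positive powers of their differences. We fix a continuous branch of these powers on the domain of integration.

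The operator $S_\gamma$ also obeys (25). Indeed, since $h(b)=1$, the contribution of $V_b(w_j)$ to the commutator is a total $w_j$-derivative. It is integrable, and its integral is zero because the integrand vanishes when $w_j$ meets either neighbor on the circle. The dependence of the contour on $z$ produces total derivatives of the same kind.

By homogeneity, with $\delta'=\delta+\gamma+(q-1)b$,

$$\langle\delta'|S_\gamma(z)|\delta\rangle=\sigma_\gamma(\delta)\,z^{h(\delta')-h(\delta)-h(\gamma)}.$$

Up to a phase, $\sigma_\gamma(\delta)$ is the integral of a fixed positive function of the $\vartheta_j$ against $\exp[i(2b\delta+\text{const})\sum\vartheta_j]$. It is entire in $\delta$ and not identically zero, so its zeros are isolated. For $q=1$ there is no integral, and $\sigma_\gamma=1$.

### C. One conformal block for both gases

For $m\ne0$, the operator $L_m$ on $\mathcal F_\delta$ is $2\delta a_m$ plus a term independent of $\delta$. For a partition $\mu$, the vector $L_{-\mu}|\delta\rangle=L_{-\mu_1}L_{-\mu_2}\cdots|\delta\rangle$ is thus a polynomial in $\delta$, with leading coefficient proportional to $a_{-\mu_1}a_{-\mu_2}\cdots|\delta\rangle$. Outside a countable set of $\delta$, these vectors form a basis at every level. The same holds for the covectors $\langle\delta|L_\mu$.

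Choose $s$ outside a countable set, so that for both gases all the $\delta_k$ have this property and all the numbers $\sigma_k=\sigma_{\gamma_k}(\delta_{k-1})$ are nonzero. For $y_k=r_ke^{i\phi_k}$ with $r_1<\dots<r_M$, consider

$$\mathcal W=\prod_ky_k^{h(\gamma_k)}\,\langle\delta_M|S_{\gamma_M}(y_M)\cdots S_{\gamma_1}(y_1)|\delta_0\rangle=\prod_k\sigma_k\,y_k^{h(\delta_k)-h(\delta_{k-1})}\;\mathcal B.\tag{27}$$

Here $\mathcal B$ is a power series in the ratios $y_k/y_{k+1}$, with constant term one.

To compute $\mathcal B$, insert the bases above in each intermediate space, together with the inverse of their Gram matrix. By the Virasoro relations, that matrix depends only on $Q^2$ and $h(\delta_k)$. By (25), each element $\langle\delta_k|L_\mu S_{\gamma_k}L_{-\mu'}|\delta_{k-1}\rangle$ is the vacuum element times a power of $y_k$ times a universal polynomial in $Q^2$ and the three weights. By Sect. VI A, therefore, $\mathcal B$ is the same series for the two gases.

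Alternatively, we can normal-order before integrating. Then $\mathcal W$ becomes an integral over $M$ concentric circles. Apart from the prefactor in (27), its integrand is the product of the vacuum elements of the $M$ integrands (26), multiplied by

$$\prod(1-z_i/z_j)^{2e_ie_j}.\tag{28}$$

This product runs over pairs in which charge $i$ lies on a smaller circle than charge $j$, and the principal branch is meant. The sum over intermediate states is the Taylor expansion of (28).

All exponents in (28) are positive. Hence $\mathcal B$ is holomorphic in the open unit polydisc and continuous on its closure. It cannot vanish on an open subset of the torus. Otherwise Schwarz reflection, applied in one variable at a time, would make it vanish identically, contrary to $\mathcal B(0)=1$.

### D. Merging the circles

Let all $r_k\to1$, and reduce all angles to $[\phi_1,\phi_1+2\pi)$. A factor of (28) becomes

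$$|z_i-z_j|^{2e_ie_j}\;e^{ie_ie_j(\theta_i-\theta_j)}\;e^{-i\pi e_ie_j\operatorname{sgn}(\theta_i-\theta_j)}.\tag{29}$$

A pair on the same circle gives a constant times $|z_i-z_j|^{2e_ie_j}e^{ie_ie_j(\theta_i+\theta_j)}$. For a charge on the $k$-th circle, the total coefficient of $i\theta_i$ in the exponent is

$$e_i\big[2\delta_{k-1}+(\delta_k-\delta_{k-1}-e_i)+(\delta_M-\delta_k)-(\delta_{k-1}-\delta_0)\big]=e_is-h(e_i).$$

The term $-h(e_i)$ is cancelled by $dw=iw\,d\theta$ for a mobile charge, and by the prefactor in (27) for a fixed one. The integrand of $\mathcal W$ is thus that of (22), times a phase which depends only on the order of the charges.

The contour attached to $y_k$ passes through each gap exactly once. Fix the number of variables that each contour has in each gap. This determines which angles have been reduced by $2\pi$. It also determines all signs in (29), except those between mobile charges of different contours in the same gap.

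Suppose a gap contains $n_k$ variables of the $k$-th contour. Their interleavings are the words with $n_k$ letters $k$. The integrand of (22) is symmetric in the mobile charges, so all interleavings give the same integral apart from the phase. By (29), that phase is a constant times $\omega^{\rm inv}$, where $\omega=e^{-2\pi i\lambda}$ and inv is the number of inversions of the word. MacMahon's formula gives

$$\sum_{\rm words}\omega^{\rm inv}=\frac{[n_1+\dots+n_M]!}{[n_1]!\cdots[n_M]!},\qquad [n]!=\prod_{j=1}^n(1+\omega+\dots+\omega^{j-1}).\tag{30}$$

If $q=1$ there is nothing to sum. Otherwise $\omega$ is a primitive $q$-th root of unity. The denominator of (30) is nonzero because every $n_k\le q-1$, while the numerator vanishes if the gap contains $q$ or more variables. But there are $M(q-1)$ variables and only $M$ gaps. So the only surviving configurations have exactly $q-1$ variables in every gap.

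It follows that $\mathcal W=D\,Z(\phi;s)$ on the unit circle, with $D$ independent of $\phi$. The last paragraph of Sect. VI C shows that $D\ne0$. By (27), $Z$ is a constant multiple of $\prod_ky_k^{h(\delta_k)-h(\delta_{k-1})}\mathcal B$, and so is $Z'$. This gives (23) for all $s$ outside a countable set, and by continuity for all $s$. Theorem 3(a) is proved.

### E. Ensembles on the line

Apply (23) at $s=0$ with $M+2$ fixed charges, at angles $\epsilon$ times $0<X_1<\dots<X_M<1$. Give the two outer charges the parameters $c,c'>2/\min(p,q)$, and the others the parameter $2/p+2/q$.

As $\epsilon\to0$, the charges in the one long gap see the others as a single point charge. By bounded convergence, their integral tends to a positive constant. Since $2b\gamma_k=pc_k-2$, the remaining factor is asymptotic to a power of $\epsilon$ times the unnormalized density of $(x_q,\dots,x_{Mq})$ at $(X_1,\dots,X_M)$, for the Jacobi weight in (10). The powers of $\epsilon$ and the constants cancel from (23), so the two normalized densities agree.

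Expectations of bounded functions are real-analytic in $c,c'$, which extends the identity to $c,c'>1/\min(p,q)$. The Laguerre case follows on multiplying the variables by $c'$ and letting $c'\to\infty$. The Gaussian case follows on putting $c=c'$, passing to the variables $\sqrt c\,(2x-1)$, and letting $c\to\infty$. This proves Theorem 3(b).

In the Gaussian case, the $k$-th marked particle from the top is the $kq$-th largest of all. The edge limit theorem of Ramírez, Rider and Virág [14], written for the weight $e^{-px^2}$, says that

$$\sqrt2\,M^{1/6}\big(\sqrt{2M}-x_{N+1-j}\big)\longrightarrow q^{-2/3}\mathcal E_j^{2p/q}$$

in law, jointly for finitely many $j$. The rescaling on the left involves neither $p$ nor $q$, and (11) follows.

### F. The converse

In Theorem 3(c), the case $m=dq$, $m'=dp$ follows from part (a) with $dM$ marked particles, on keeping every $d$-th of them.

For necessity, consider the probability that some $k+1$ consecutive marked particles lie within an arc of length $\epsilon$. This confines $mk+1$ particles to the arc. The factors of $\Psi_0^2$ involving other particles are bounded, and they are bounded below when those particles keep apart from one another and from the arc. The probability therefore lies between two constant multiples of

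$$\epsilon^{\,mk+\lambda mk(mk+1)}=\epsilon^{\,k(m+\lambda m)+k^2\lambda m^2}.$$

For $M\ge3$ we may take $k=1$ and $k=2$. The distribution of the marked particles then determines the sum and the product of $m$ and $\lambda m$. Hence $\{m,\lambda m\}=\{m',\lambda'm'\}$, which is the stated alternative.

## VII. CONCLUSION

The particle-hole duality of ZH becomes an exact statement when it is applied to every $q$-th particle at coupling $p/q$. For that observable the factor $|F^{(0)}|^2$ is integrated over a boost-invariant domain, and an imaginary boost carries the equal-time correlation into that of the dual gas. At finite size, the two thinned gases come from two Coulomb-gas representations of one conformal block. For the couplings $1/2$ and $2$, this links the duality of ZH to the theorem of Mehta and Dyson.

The symmetry established here is that of the measure $\nu$. The energy (3) does not transform covariantly, and we do not claim that the two marked gases agree at unequal times.

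We have not constructed the generator of the boosts in the microscopic theory. A natural candidate is the first moment of the energy density, whose kinetic term vanishes at the origin and so should carry no particle across it. If its action on all excitations could be controlled, Theorem 3(a) in infinite volume might follow from an extension of (9) to all observables on a half-line.

## APPENDIX A: PARTICLE AND HOLE COORDINATES

We derive (18) from (15). Pairs of the $u_i$ give the factor $\prod w_\lambda(u_i-u_j)$ directly. Two groups of factors remain.

*Factors containing one $u_i$.* Let $u$ be one of the first $r$. Extend (17) by $\tau_0=p$ and $\tau_{n+1}=0$, so that $m_0=-m_{n+1}=\Lambda+\lambda/2$. The ratio $\Gamma(u-m_{k+1})/\Gamma(u-m_k+\lambda)$ is a product of $\tau_k-\tau_{k+1}$ linear factors, one for each column of length $k$. Therefore

$$\prod_{k=1}^n\frac{\Gamma(u-m_k+\lambda)}{\Gamma(u-m_k)}=\frac{\Gamma(u+\Lambda+\lambda/2)}{\Gamma(u-\Lambda+\lambda/2)}\prod_{j=1}^p\frac1{u-\bar u_j+(\lambda-1)/2}.$$

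Multiplying by the same identity at $u+1-\lambda$, we get

$$\frac{\Gamma(1-A+u)^2}{\Gamma(A+u)^2}\prod_kw_\lambda(u-m_k)=\frac{\chi_\lambda(u+\Lambda)\,\chi_\lambda(u-\Lambda)}{\prod_j\big[(u-\bar u_j)^2-\frac14(\lambda-1)^2\big]}.\tag{A1}$$

The left-hand side is what remains of the factors in question after the sine has been extracted. At $u=u_i$, the argument $1-A+u=\kappa_i-\lambda(i-1)$ is either positive or not an integer, so this side is regular there. The other $u_i$ are treated by reversing all quasimomenta.

*Factors containing only the $m_k$.* Apply (13) and (14) in $n$ variables, with $a=0$ and $a'=p$. Up to a constant, these factors equal

$$\Big|\Big\langle J_\tau\prod_k(1-z_k^*)^p\Big\rangle\Big|^2\Big/\|J_\tau\|^2=\tilde J_{\tau'}(1^p)^2\,\|J_\tau\|^2.$$

Here $\tilde J$ is the monic Jack polynomial in $p$ variables at coupling $1/\lambda$. We have used the dual Cauchy identity [17],

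$$\prod_k(1-z_k)^p=\sum_\tau(-1)^{|\tau|}J_\tau(z)\tilde J_{\tau'}(1^p).$$

By (14), $\tilde J_{\tau'}(1^p)^2/\|\tilde J_{\tau'}\|^2$ is proportional to the product of the $w_{1/\lambda}$ in (18). In the product of the two norms the hook factors cancel [17, VI (10.37)], which leaves

$$\|J_\tau\|^2\|\tilde J_{\tau'}\|^2=\prod_{j=1}^p\prod_{k=1}^{\tau'_j}\frac{n-k+1+(j-1)/\lambda}{n-k+j/\lambda}\cdot\frac{k-1+(p-j+1)/\lambda}{k+(p-j)/\lambda}.$$

The product over $k$ is a constant times $\chi_{1/\lambda}((\Lambda+\bar u_j)/\lambda)\,\chi_{1/\lambda}((\Lambda-\bar u_j)/\lambda)$. This completes (18).

## APPENDIX B: ESTIMATES

*An integrable majorant.* Arrange all the variables (4) in increasing order $\xi_1<\dots<\xi_{p+q}$. If the first $m$ consist of $k$ particles and $l$ holes, put $d_m=(\lambda k-l)^2/\lambda$. In (5), bound each difference from above, and each sum from below, by the larger of the two variables. This gives

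$$d\nu\le C\prod_{m=1}^{p+q-1}\Big(\frac{\xi_m}{\xi_{m+1}}\Big)^{d_m}\prod_{m=1}^{p+q}\frac{d\xi_m}{\xi_m}.\tag{B1}$$

Every exponent here is positive, because $p$ and $q$ are coprime. In particular the shell in (7) has finite measure.

Let $g=\min(1,\xi_{p+q},1/\xi_1)$. Its integral over a boost orbit, with respect to $\eta$, is $2+\ln(\xi_{p+q}/\xi_1)$. By (B1), $g$ belongs to $L^1(\nu)$, and being bounded it also belongs to $L^2(\nu)$.

Expression (20) is $O(\xi_{p+q})$ when $\xi_{p+q}\le1/2$, and $O(1/\xi_1)$ when $\xi_1\ge2$. Hence

$$\min(1,|P|)\le\text{const}\cdot g.\tag{B2}$$

This remains true when the arguments of $P$ are multiplied by a complex number $y$, uniformly for $|y|$ in a compact subset of $(0,\infty)$.

*Domination of the finite sums.* We claim that $\nu_N/K'_N$ is at most a constant times the expression (2), written in the variables $u_i,\bar u_j,\Lambda$, with each distance $d$ replaced by $1+|d|$.

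For the factors $w$ and $\chi_{1/\lambda}$ this follows from Stirling's formula. For (A1), note that the left-hand side is holomorphic on the disc of radius $1/(4q)$ about $u_i$. The singularities of the individual factors on the right lie in $u_i+(2q)^{-1}\mathbb Z$, and $u_i-\Lambda\ge-p$. The claimed bound thus holds on the boundary of the disc, and by the maximum principle at its center.

Each allowed point $(u,\bar u)$ lies within a bounded distance of the ordered domain $|u_i|>\Lambda$, $|\bar u_j|<\Lambda$. For large $N$ we can therefore assign to it a cube of fixed size inside that domain, at bounded distance, on which all mutual distances and all distances to $\pm\Lambda$ are at least one. On this cube each distance is comparable to $1+|d|$ at the lattice point. The cubes overlap a bounded number of times.

On such a cube, $g\ge\text{const}/L$, and $P$ differs from its lattice value by $O(1/L)$. With (B2), it follows that for any set $B$ of velocities

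$$\frac1{K_N'}\sum_{B}\min(1,|P|)\,\nu_N\le\text{const}\int_{B^+}g\,d\nu,$$

where $B^+$ is a neighborhood of $B$ of width $O(1/L)$. Taking for $B$ the complement of a large compact subset of the open domain gives the statement used in Sect. V C.
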